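\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumerate,cite,hyperref}

\newcommand{\bG}{\bm{G}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\uG}{\underline{\bG}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\gtr}{tr}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\Ber}{Ber}
\DeclareMathOperator{\MMSE}{\mathsf{MMSE}}
\DeclareMathOperator{\Risk}{\mathsf{Risk}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Comparing Collections of Correlated Networks\\ in Community Detection}
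\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when one collection of degree-balanced stochastic block models is at least as informative as another, on every subpopulation and whatever else is known about the node labels. We show that, asymptotically, this happens if and only if an explicit inequality holds between two low-dimensional Fisher information matrices. The criterion applies to bounded and diverging degrees, and it orders both mutual information and MMSE matrices. For diverging degrees it also orders the Bayes risk of every bounded node-wise loss. It is strictly weaker than the known sufficient condition, which compares the observations on each pair of nodes in the less noisy order. In particular, one collection can be better in all of these senses although no procedure can use it to simulate the other.
\end{abstract}

\section{Introduction}

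A population can often be observed through several networks, each recording a different kind of relationship. In the stochastic block model (SBM) \cite{holland}, each network is generated from the same hidden communities, with its own edge probabilities. One network may separate the first community from the rest, while another separates the second from the third. With three or more communities, the quality of such data is not described by a single number.

Mayya and Reeves \cite{mr}, building on \cite{rmv}, studied a collection of degree-balanced networks observed together with node covariates. They bounded the mutual information by a potential function with a matrix-valued signal-to-noise ratio. That work and its successors evaluate one collection under one distribution of labels and covariates. We consider a question that arises when choosing what to observe: \emph{when is one collection of networks better than another, regardless of the prior and the covariates?}

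Our answer has two parts:
\begin{enumerate}
\item a necessary and sufficient condition, which involves only the information that a single pair of nodes gives about one of its endpoints; and
\item a proof that this order is strictly weaker than pairwise comparison of channels, and that it does not imply that the better collection can simulate the worse one.
\end{enumerate}
The model and earlier work are described in Section~\ref{sec:model}. The results are stated in Section~\ref{sec:results} and illustrated in Section~\ref{sec:examples}. The proofs follow the conclusion.

\textit{Notation}: The symbol $\succeq$ is the Loewner order on symmetric matrices, and $\|\cdot\|$ is the Euclidean or Frobenius norm. In a matrix inequality, $o(1)$ is a symmetric matrix tending to zero as $n\to\infty$. Logarithms are natural. Primes always refer to the second collection. Constants $C$ may change from line to line and do not depend on $n$.

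\section{Problem Formulation and Related Work}\label{sec:model}

\subsection{Node labels and covariates}

Fix $k\ge2$ and a probability vector $p$ with positive entries. As in \cite{rmv,mr}, the communities are represented by points $\mu_1,\dots,\mu_k\in\mathbb R^{k-1}$ such that
\[
\sum_a p_a\mu_a=0,\qquad \sum_a p_a\mu_a\mu_a^T=I .
\]
Their convex hull $\cC$ is a simplex with $0$ in its interior. Each $x\in\cC$ is the mean of exactly one distribution on $\{\mu_a\}$. We write $\Sigma(x)$ for the covariance of that distribution. Thus $\Sigma(0)=I$, and $\Sigma(x)$ is invertible in the interior of $\cC$.

The labels of $m$ nodes are denoted by $\bX=(X_1,\dots,X_m)$. Our mutual information bounds allow any joint distribution of the labels. For estimation we use the setting of \cite{mr}, which we call a \emph{covariate model}: the pairs $(X_i,Y_i)$ are i.i.d.\ from a fixed distribution, $X_i$ has law $p$, and $\bY=(Y_1,\dots,Y_m)$ is observed.

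\subsection{Collections of networks}

A collection $\uG=(\bG_1,\dots,\bG_L)$ is specified by degrees $d_\ell=d_\ell(n)\in(0,n)$ and fixed symmetric $(k-1)\times(k-1)$ matrices $R_\ell$. Given the labels, the entries
\begin{align}\label{eq:model}
G^\ell_{ij}\sim\Ber\Big(\frac{d_\ell}{n}+\frac{\sqrt{d_\ell(1-d_\ell/n)}}{n}\,X_i^TR_\ell X_j\Big),\qquad 1\le i<j\le m,
\end{align}
are independent of each other and of all other variables. The model of \cite{mr} is the case $m=n$. We allow every $m\le n$, so that a comparison must also hold on subpopulations. Equivalently, it must persist as the signal weakens: the model on $m$ nodes is the full model of size $m$ with parameters $(md_\ell/n,\sqrt{m/n}\,R_\ell)$.

A second collection $\uG'$ has parameters $(d'_\ell,R'_\ell)$, $\ell\le L'$.

\subsection{Performance metrics}

We say that $\uG$ \emph{dominates} $\uG'$ if
\begin{align}\label{eq:dom}
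\sup\big\{I(U;\uG'\mid W)-I(U;\uG\mid W)\big\}=o(n),
\end{align}
where the supremum is over $m\le n$ and all joint distributions of $(U,W,\bX)$. Here $W$ is arbitrary side information and $U$ is an arbitrary target. This is the less noisy order of K\"orner and Marton \cite{km}, up to a vanishing error per node.

In a covariate model, we let $m/n\to\epsilon\in(0,1]$. For $\alpha\in[0,1)$ define
\[
\cO_\alpha=(\uG,\bY,X_1,\dots,X_{\lfloor\alpha m\rfloor}),
\]
and define $\cO'_\alpha$ in the same way from $\uG'$. Revealing a small fraction of the labels is the usual way to break symmetries between communities. For a set $\cE$ of covariate values of positive probability, let
\[
\MMSE_\cE(\cO_\alpha)=\E\big[\cov(X_m\mid\cO_\alpha)\,\big|\,Y_m\in\cE\big].
\]
We drop the subscript when $\cE$ contains all values. Then $\MMSE(\cO_0)$ is the MMSE matrix of \cite{rmv,mr}. For a bounded loss $\lambda$, we write $\Risk_\lambda(\cO_\alpha)$ for the infimum of $\E\lambda(X_m,\hat a)$ over decisions $\hat a$ based on $\cO_\alpha$. The misclassification rate is one example.

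\subsection{Relation to prior work}

The closest result is the comparison theorem of Polyanskiy and Wu \cite[Theorem~3]{pw}. It rests on tensorization of the less noisy order. In our setting, if the channel $(X_1,X_2)\mapsto(G^\ell_{12})_{\ell\le L}$ is less noisy than its primed counterpart, then the supremum in \eqref{eq:dom} is zero. We call this hypothesis the \emph{pairwise condition}. By van Dijk's theorem \cite{vandijk,makur}, it is a concavity condition on the set of all joint laws of $(X_1,X_2)$. We show that only product laws matter, with one factor varied at a time, and that the resulting condition is necessary.

For Gaussian observations, exact formulas for the mutual information of a fixed multiview model were obtained in \cite{br,reeves,cmx}, and message passing was analyzed in \cite{rr}. Reeves \cite{reeves} notes that the mutual information is monotone in the coupling matrix. In our notation, that order is
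\begin{align}\label{eq:gram}
\kappa(B)\ge\kappa'(B)\ \text{ for all symmetric }B,\qquad\text{where }\ \kappa(B)\triangleq\sum_\ell\big(\gtr(R_\ell B)\big)^2 .
\end{align}
Our criterion for diverging degrees is strictly weaker than \eqref{eq:gram}. One special case of our sufficiency result can be read off from the formula in \cite{reeves}, namely its Gaussian analogue with i.i.d.\ labels and $U=\bX$. For thresholds of fixed multilayer or sparse models, see \cite{mn,ghl,ckpz,mss}. We use no formula for the limiting mutual information. We know of no earlier characterization of \eqref{eq:dom}.

Several of our tools are standard. These are interpolation between models \cite{gt,am}, the pinning lemma \cite{montanari,rt,ckpz}, the cavity method \cite{lm}, the passage from concentration of the free energy to concentration of the overlap \cite{barbier}, and second moment calculations for the SBM \cite{bmnn}. The main additional step is Lemma~\ref{lem:jensen}, a version of Jensen's inequality for functions that are only separately convex.

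\section{A Criterion for Mutual Information and MMSE}\label{sec:results}

\subsection{Comparison of mutual information}

Throughout the paper, both collections satisfy the following assumptions, and $n$ is sufficiently large.

\begin{assumption}[Degrees]\label{as:deg}
For each $\ell$, we have $n-d_\ell\to\infty$ and $d_\ell^{-1/2}\to\theta_\ell\in[0,\infty)$.
\end{assumption}

\begin{assumption}[Positivity]\label{as:pos}
For all $\ell,a,b$, we have $1+\theta_\ell\,\mu_a^TR_\ell\mu_b>0$.
\end{assumption}

We say that the \emph{degrees diverge} if all $\theta_\ell$ and $\theta'_\ell$ vanish. This is the regime of \cite{mr}, and Assumption~\ref{as:pos} is then automatic. We do not require the matrices to be definite. Put
\[
q_\ell=\frac{d_\ell}{n},\qquad \theta_{\ell,n}=\frac{1-2q_\ell}{\sqrt{d_\ell(1-q_\ell)}},
\]
and let $\eta_n$ be the maximum of $|\theta_{\ell,n}-\theta_\ell|$ over both collections. Then $\eta_n\to0$, and $\eta_n=O(1/n)$ for constant degrees.

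For $x,y\in\cC$ define
\begin{align}
J(x,y)\triangleq\sum_{\ell=1}^L\frac{R_\ell\,yy^TR_\ell}{1+\theta_\ell\,x^TR_\ell y}.
\end{align}
If two nodes have independent labels with means $x$ and $y$, then $J(x,y)/n$ is, to leading order, the Fisher information about $x$ in the entries joining them. Our criterion is
\begin{align}\label{eq:crit}
J(x,y)\succeq J'(x,y)\qquad\text{for all }x,y\in\cC .
\end{align}

\begin{theorem}\label{thm:info}
If \eqref{eq:crit} holds, then for all $m\le n$ and all joint distributions of $(U,W,\bX)$,
\[
I(U;\uG'\mid W)\le I(U;\uG\mid W)+C\big(n^{4/5}+n\eta_n\big),
\]
where $C$ depends only on the points $\mu_a$ and the parameters of the two collections.
\end{theorem}

\subsection{The MMSE matrix and the converse}

The criterion cannot be weakened, even if only estimation with i.i.d.\ covariates is of interest.

\begin{theorem}\label{thm:equiv}
The following are equivalent.
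\begin{enumerate}[(a)]
\item Condition \eqref{eq:crit} holds.
\item $\uG$ dominates $\uG'$.
\item For every covariate model, every $\cE$, every sequence $m\le n$ with $m/n\to\epsilon\in(0,1]$, and all $0\le\beta<\alpha<1$,
\[
\MMSE_\cE(\cO_\alpha)\preceq\MMSE_\cE(\cO'_\beta)+o(1).
\]
\end{enumerate}
\end{theorem}

In particular, under \eqref{eq:crit}, the quantity $\lim_{\alpha\downarrow0}\limsup_n\gtr\MMSE(\cO_\alpha)$ is no larger for $\uG$ than for $\uG'$. So weak recovery with a vanishing fraction of revealed labels transfers from $\uG'$ to $\uG$, whether or not either threshold can be computed.

\subsection{Diverging degrees}

When the degrees diverge, $J(x,y)=\Phi(yy^T)$, where
\[
\Phi(Q)\triangleq\sum_\ell R_\ell QR_\ell .
\]
This is the map that produces the effective signal-to-noise ratio in the potential function of \cite{mr}. Since $\cC$ contains a neighborhood of zero, \eqref{eq:crit} becomes
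\begin{align}\label{eq:pos}
\Phi(Q)\succeq\Phi'(Q)\qquad\text{for all }Q\succeq0 .
\end{align}
In this regime the comparison extends to all losses.

\begin{theorem}\label{thm:risk}
Suppose that the degrees diverge. Then \eqref{eq:pos} holds if and only if
\[
\Risk_\lambda(\cO_\alpha)\le\Risk_\lambda(\cO'_0)+o(1)
\]
for every covariate model, every bounded loss $\lambda$, every sequence $m\le n$ with $m/n\to\epsilon\in(0,1]$, and every $\alpha\in(0,1)$.
\end{theorem}

Condition \eqref{eq:pos} says that a biquadratic form is nonnegative, while \eqref{eq:gram} says that it is a sum of squares of symmetric bilinear forms. Gaps of this kind are familiar from the theory of positive maps \cite{choi}. Combined with classical facts about such forms, this gives the following description of the order.

\begin{theorem}\label{thm:structure}
Suppose that the degrees diverge.
\begin{enumerate}[(i)]
\item If $k=2$ or $L=1$, domination is equivalent to \eqref{eq:gram}. For $L=1$ it means that $R'_\ell=c_\ell R_1$ with $\sum_\ell c_\ell^2\le1$.
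\item If $k=3$, domination holds if and only if there is $\gamma\ge0$ such that $\kappa(B)+\gamma\det B\ge\kappa'(B)$ for all symmetric $B$.
\item If $k$ is part of the input, deciding domination is co-NP-hard, even for positive definite integer matrices.
\end{enumerate}
\end{theorem}

\subsection{Domination without simulation}

There are two familiar reasons why one collection might dominate another. The pairwise condition might hold, or one might be able to generate the second collection from the first, approximately in the sense of Le Cam \cite{lecam}. Both reasons require \eqref{eq:gram}, in every degree regime.

\begin{theorem}\label{thm:nosim}
Suppose that $\kappa(B)<\kappa'(B)$ for some symmetric $B$.
\begin{enumerate}[(i)]
\item The pairwise condition fails for all large $n$.
\item Let the labels be i.i.d.\ with law $p$, and let $m=\lfloor\epsilon n\rfloor$ with $\epsilon>0$ sufficiently small. There is $c>0$ such that, for all large $n$ and every randomized map $\uG\mapsto\hat{\uG}$, the laws of $(\bX,\hat{\uG})$ and $(\bX,\uG')$ are at total variation distance at least $c$.
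\end{enumerate}
\end{theorem}

The map in (ii) may use all entries of all networks and unlimited computation. The next section gives collections that satisfy both \eqref{eq:crit} and the hypothesis of Theorem~\ref{thm:nosim}.

\section{Examples}\label{sec:examples}

\subsection{Three networks against a planted partition}

Take $k=3$, uniform $p$ and diverging degrees. For $b,r,\rho\ge0$, compare three networks with matrices
\[
R_\ell=bI+r\begin{pmatrix}\cos\phi_\ell&\sin\phi_\ell\\ \sin\phi_\ell&-\cos\phi_\ell\end{pmatrix},\qquad \phi_\ell=\frac{2\pi\ell}{3},\quad \ell=1,2,3,
\]
to the single planted partition network with $R'=\rho I$. Direct calculation gives
\[
\Phi(Q)=3b^2Q+\tfrac32r^2\gtr(Q)\,I,\qquad \Phi'(Q)=\rho^2Q .
\]
The three networks therefore dominate if and only if $\rho^2\le3b^2+\frac32r^2$. On the other hand, $\kappa(I)=12b^2$ and $\kappa'(I)=4\rho^2$. So throughout the range
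\begin{align}\label{eq:range}
3b^2<\rho^2\le3b^2+\tfrac32r^2
\end{align}
the comparisons in Theorems~\ref{thm:info}--\ref{thm:risk} hold, and so do both conclusions of Theorem~\ref{thm:nosim}.

For $b>r>0$ all the matrices are positive definite, as required in \cite{mr}. For $b=0$, each of the three networks has the same average edge density within communities as between them. They still dominate the planted partition with $\rho^2=\frac32r^2$, although no fixed number of independent copies of them satisfies the pairwise condition.

The separation also occurs at bounded degree. Let all degrees equal a constant $d$ with $\sqrt d>2\max(b+r,\rho)$. Since $\|x\|^2\le2$ on $\cC$, condition \eqref{eq:crit} holds whenever
\[
\frac{3b^2+\frac32r^2}{1+2(b+r)/\sqrt d}\ge\frac{\rho^2}{1-2\rho/\sqrt d}.
\]
This covers each interior point of \eqref{eq:range} once $d$ is large enough.

\subsection{Merging networks}

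The spectral method in \cite{mr} is applied to a normalized linear combination of the networks. Its signal matrix is $R'=\sum_\ell w_\ell R_\ell$ with $\|w\|=1$. For diverging degrees, the collection dominates the single network with matrix $R'$, by Cauchy--Schwarz. By Theorem~\ref{thm:structure}(i), the reverse comparison requires all $R_\ell$ to be multiples of one matrix. In the example above with $b=r$, equal weights give a planted partition with $\rho^2=3r^2$. The unmerged networks dominate one with $\rho^2=\frac92r^2$.

\section{Conclusion}

Domination between collections of networks is decided by the Fisher information about one endpoint of one pair (Theorems~\ref{thm:info} and~\ref{thm:equiv}). With several networks and three communities, this order already contains comparisons that come neither from the pairwise condition nor from simulation (Theorem~\ref{thm:nosim}).

Two questions remain. We do not know the best error term in Theorem~\ref{thm:info}. Also, our converse uses small subpopulations. If the comparison is required only at $m=n$, then \eqref{eq:crit} is sufficient, but we do not claim that it is necessary.

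\section{Proof of Theorem~\ref{thm:info}}

We first record some facts about a single entry $e=(\ell,i,j)$. Write $G_e=G^\ell_{ij}$ and $s_e=X_i^TR_\ell X_j$, so that $G_e\sim\Ber(P_\ell(s_e))$ with $P_\ell(s)=q_\ell+s\sqrt{q_\ell(1-q_\ell)/n}$. Then
\[
v_\ell(s)\triangleq\frac{P_\ell(s)(1-P_\ell(s))}{q_\ell(1-q_\ell)}=1+\theta_{\ell,n}s-\frac{s^2}{n}.
\]
By Assumption~\ref{as:pos}, $v_\ell$ is bounded away from zero on the interval $\{x^TR_\ell y:x,y\in\cC\}$.

Let $\bar G_e=(G_e-q_\ell)/\sqrt{q_\ell(1-q_\ell)}$. The likelihood ratio of $\Ber(P_\ell(s))$ with respect to $\Ber(q_\ell)$ is $1+s\bar G_e/\sqrt n$. Hence the $\chi^2$-divergence is $s^2/n$, and the relative entropy is at most $s^2/n$. Also,
\begin{align}\label{eq:bounded}
|\bar G_e|/\sqrt n\le\max\{d_\ell^{-1/2},(n-d_\ell)^{-1/2}\}.
\end{align}
Finally, let $\psi_\ell$ be the function with second derivative $1/(1+\theta_\ell s)$ that vanishes at zero together with its first derivative.

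\begin{lemma}[One Entry]\label{lem:entry}
Suppose that $G_e$ is conditionally independent of $(\cH,U)$ given $\bX$. For every real function $\xi$ of $\bX$,
\begin{align}
\E\big[(\E[\xi\mid\cH,G_e]-\E[\xi\mid\cH])^2\,\big|\,\cH\big]&=\frac{\cov(\xi,s_e\mid\cH)^2}{n\,v_\ell(\E[s_e\mid\cH])}.\label{eq:inc}
\end{align}
Moreover,
\begin{align}
nI(U;G_e\mid\cH)&=\E\psi_\ell(\E[s_e\mid\cH,U])-\E\psi_\ell(\E[s_e\mid\cH])+O(\eta_n+1/n).\label{eq:entryinfo}
\end{align}
\end{lemma}

\begin{proof}
Every function of a binary variable is affine. So the left side of \eqref{eq:inc} equals $\cov(\xi,G_e\mid\cH)^2/\var(G_e\mid\cH)$, which is the right side.

The function $nD(\Ber(P_\ell(s))\,\|\,\Ber(q_\ell))$ differs from $-n$ times the entropy of $\Ber(P_\ell(s))$ by an affine function of $s$. Thus \eqref{eq:entryinfo} is exact with this function in place of $\psi_\ell$. Its value and first derivative vanish at zero, and its second derivative is $1/v_\ell$. It is therefore uniformly within $O(\eta_n+1/n)$ of $\psi_\ell$.
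\end{proof}

Define the symmetric function
\[
K(x,y)=\sum_{\ell\le L}\psi_\ell(x^TR_\ell y)-\sum_{\ell\le L'}\psi'_\ell(x^TR'_\ell y),
\]
where $\psi'_\ell$ is built from $\theta'_\ell$. It is smooth near $\cC\times\cC$, and $\nabla_x^2K=J-J'$. Thus \eqref{eq:crit} says that $K$ is convex in each argument separately. It need not be jointly convex. The next lemma shows that separate convexity is enough when the labels are weakly correlated.

\begin{lemma}[Separate Convexity]\label{lem:jensen}
Assume \eqref{eq:crit}. For any $\sigma$-field $\cF$ and random variable $U$, put $x_i=\E[X_i\mid\cF]$ and $z_i=\E[X_i\mid\cF,U]$. Then
\[
\sum_{i,j\le m}\E\big[K(z_i,z_j)-K(x_i,x_j)\big]\ge-Cm\Big(\sum_{i,j\le m}\E\|\cov(X_i,X_j\mid\cF)\|\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Using convexity once in each argument,
\[
K(z_i,z_j)-K(x_i,x_j)\ge\nabla_1K(x_i,z_j)^T(z_i-x_i)+\nabla_2K(x_i,x_j)^T(z_j-x_j).
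\]
The last term has mean zero. To handle the other term, define the random function
\[
F(y)=\sum_i\nabla_1K(x_i,y)^T(X_i-x_i),\qquad y\in\cC .
\]
Since $z_j$ is measurable with respect to $(\cF,U)$,
\[
\sum_i\nabla_1K(x_i,z_j)^T(z_i-x_i)=\E[F(z_j)\mid\cF,U].
\]
So the sum in the lemma is at least $-m\,\E\sup_y|F(y)|$. The Sobolev embedding on the $(k-1)$-dimensional simplex gives
\[
\sup_y|F(y)|^2\le C\sum_{|\omega|\le k}\int_\cC|\partial^\omega F(y)|^2\,\dd y .
\]
For fixed $y$ and $\omega$, the variable $\partial^\omega F(y)$ is a linear form in the vectors $X_i-x_i$ with bounded $\cF$-measurable coefficients. Its second moment is therefore at most $C\sum_{i,j}\E\|\cov(X_i,X_j\mid\cF)\|$. The claim follows from Cauchy--Schwarz.
\end{proof}

We now prove the theorem. Since the bound is uniform in the law of $(U,\bX)$, we may condition on $W$ and omit it. Generate $\uG$ and $\uG'$ independently given $\bX$.

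\paragraph{Pinning.} Fix an integer $T\ge1$. Let $\tau$ be uniform on $\{0,\dots,T-1\}$ and let $i_0,\dots,i_T$ be uniform on $\{1,\dots,m\}$, independently of each other and of everything else. Put $\Pi=(\tau,(i_h,X_{i_h})_{1\le h\le\tau})$. For any $V$ such that $(V,\bX)$ is independent of these choices, the chain rule gives
\[
\frac{T}{m^2}\sum_{i,j}I(X_i;X_j\mid V,\Pi)=I(X_{i_0};X_{i_1},\dots,X_{i_T}\mid V,i_0,\dots,i_T)\le\log k .
\]
With Pinsker's inequality, this yields the pinning lemma of \cite{montanari,rt,ckpz} in the form
\begin{align}\label{eq:pin}
\sum_{i,j}\E\|\cov(X_i,X_j\mid V,\Pi)\|\le Cm^2T^{-1/2}.
\end{align}
Conditioning on $\Pi$ has a small cost:
\begin{align}\label{eq:cost}
|I(U;\uG\mid\Pi)-I(U;\uG)|=|I(U;\Pi\mid\uG)-I(U;\Pi)|\le T\log k .
\end{align}
The same holds for $\uG'$.

\paragraph{Interpolation.} Independently retain each entry of $\uG$ with probability $t$ and each entry of $\uG'$ with probability $1-t$. Let $Z_t$ record the positions and values of the retained entries. Let $Z_t^{\setminus e}$ be the same record with entry $e$ left out, and put $f(t)=I(U;Z_t\mid\Pi)$. This mutual information is affine in the retention probability of each entry, so
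\[
\frac{\dd f}{\dd t}=\sum_{e\text{ in }\uG}I(U;G_e\mid Z_t^{\setminus e},\Pi)-\sum_{e\text{ in }\uG'}I(U;G'_e\mid Z_t^{\setminus e},\Pi).
\]
Let $\cF=\sigma(Z_t,\Pi)$ and define $x_i,z_i$ as in Lemma~\ref{lem:jensen}. We rewrite the $O(n^2)$ terms in three steps, using that the functions $\psi_\ell,\psi'_\ell$ are Lipschitz.

First apply \eqref{eq:entryinfo}, at a total cost of $O(n\eta_n+1)$. Next replace $Z_t^{\setminus e}$ by $Z_t$ in both conditional means. By \eqref{eq:inc}, with and without $U$ in the conditioning, each mean changes by $O(n^{-1/2})$ in $L^1$. The total cost is $O(\sqrt n)$. Finally, replace $\E[s_e\mid\cF]$ by $x_i^TR_\ell x_j$ and $\E[s_e\mid\cF,U]$ by $z_i^TR_\ell z_j$, and likewise for $\uG'$. By \eqref{eq:pin} with $V=Z_t$ and $V=(Z_t,U)$, this costs $O(nT^{-1/2})$. Adding the diagonal terms costs $O(1)$, and we obtain
\[
\frac{\dd f}{\dd t}=\frac1{2n}\sum_{i,j}\E\big[K(z_i,z_j)-K(x_i,x_j)\big]+O\big(n\eta_n+\sqrt n+nT^{-1/2}\big).
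\]
By Lemma~\ref{lem:jensen} and \eqref{eq:pin}, the first term is at least $-CnT^{-1/4}$. Integrating over $t\in[0,1]$ and using \eqref{eq:cost} gives
\[
I(U;\uG')-I(U;\uG)\le C\big(T+nT^{-1/4}+\sqrt n+n\eta_n\big).
\]
Take $T=\lceil n^{4/5}\rceil$. \qed

\section{Proof of Theorem~\ref{thm:equiv}}\label{sec:equiv}

Theorem~\ref{thm:info} shows that (a) implies (b). Below, $\log2-\varphi(w)$ denotes the entropy of a $\pm1$ variable with mean $w$, so that $\varphi(w)=w^2/2+O(w^4)$.

\paragraph{(b) implies (c).} Fix a unit vector $u$ and a small $\gamma>0$. Given $(\bX,\bY)$, draw independent signs $V_i$ with means $\gamma\,1\{Y_i\in\cE\}\,u^TX_i$. Let $A=\{\lfloor\beta m\rfloor+1,\dots,\lfloor\alpha m\rfloor\}$. Applying (b) with $U=V_A$ and $W=(\bY,X_1,\dots,X_{\lfloor\beta m\rfloor})$ gives
\[
H(V_A\mid\cO_\beta)\le H(V_A\mid\cO'_\beta)+o(n).
\]
The unrevealed nodes are exchangeable. Hence $H(V_A\mid\cO'_\beta)\le|A|\,H(V_m\mid\cO'_\beta)$, and by the chain rule,
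\[
H(V_A\mid\cO_\beta)\ge\sum_{i\in A}H(V_i\mid\cO_\beta,X_{A\setminus\{i\}})\ge|A|\,H(V_m\mid\cO_\alpha).
\]
Since $|A|$ is of order $n$, it follows that $H(V_m\mid\cO_\alpha)\le H(V_m\mid\cO'_\beta)+o(1)$. Expanding $\varphi$,
\[
\E\big[1\{Y_m\in\cE\}(u^T\E[X_m\mid\cO_\alpha])^2\big]\ge\E\big[1\{Y_m\in\cE\}(u^T\E[X_m\mid\cO'_\beta])^2\big]-C\gamma^2-o(1).
\]
Let $n\to\infty$ and then $\gamma\to0$. This proves the inequality in (c) in each direction $u$. The matrices are bounded, so compactness of the sphere gives (c).

\paragraph{(c) implies (a).} Let $\nu$ be a finitely supported distribution on $\cC$ with mean zero. Draw $Y_i$ from $\nu$, and then draw $X_i$ from the label distribution with mean $Y_i$. Then $X_i$ has mean zero and hence has law $p$. Let $x$ be an atom of $\nu$. We claim that
\begin{align}\label{eq:expand}
\MMSE_{\{x\}}(\cO_\alpha)=\Sigma(x)-\epsilon\,\Sigma(x)\Big(\int J(x,y)\,\nu(\dd y)\Big)\Sigma(x)+O(\epsilon^{3/2}+\epsilon\alpha)+o(1),
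\end{align}
with an implied constant independent of $\epsilon$ and $\alpha$.

Condition on $W=(\bY,X_1,\dots,X_{\lfloor\alpha m\rfloor})$, with $Y_m=x$. The labels are now independent, with means $x_j=\E[X_j\mid W]$. First reveal all entries that do not involve node $m$. These are independent of $X_m$. Then reveal the entries $e=(\ell,j,m)$ one at a time, and let $\cH$ be the information available just before $e$. At this step the expected conditional variance of $u^TX_m$ falls by the expectation of \eqref{eq:inc} with $\xi=u^TX_m$.

After multiplication by $n$, the right side of \eqref{eq:inc} is a uniformly Lipschitz function of the conditional law of $(X_j,X_m)$, in total variation. By independence of the labels,
\[
I(X_j,X_m;\cH)\le I\big(X_j,X_m;\uG\mid(X_i)_{i\ne j,m}\big)\le Cm/n,
\]
because only $O(m)$ entries involve $j$ or $m$, and each contributes at most $C/n$. By Pinsker's inequality, the conditional law is within $O(\sqrt{m/n})$ on average of the product law with means $(x_j,x)$. The decrease at this step is therefore
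\[
\frac1n\bigg(\frac{(u^T\Sigma(x)R_\ell x_j)^2}{v_\ell(x^TR_\ell x_j)}+O\big(\sqrt{m/n}\big)\bigg).
\]
Sum over $e$ and average over $W$. Since $x_j$ has law $\nu$ for $\alpha m<j<m$, this proves \eqref{eq:expand}.

Now use (c) with $\beta=0$ and $\alpha=\epsilon$. Let $n\to\infty$, divide by $\epsilon$, and let $\epsilon\to0$. If $x$ is interior, then $\Sigma(x)$ is invertible, and so
\begin{align}\label{eq:avg}
\int(J-J')(x,y)\,\nu(\dd y)\succeq0 .
\end{align}
Fix an interior point $x$ and any $y\in\cC$. For small $\delta>0$, let $\nu_\delta$ put mass $\delta^2$ at $x$, mass $\delta$ at $y$, and the remaining mass at
\[
w=-\frac{\delta y+\delta^2x}{1-\delta-\delta^2}\in\cC .
\]
This distribution has mean zero. Both $J(x,w)$ and $J'(x,w)$ are $O(\delta^2)$, so \eqref{eq:avg} reads $\delta(J-J')(x,y)+O(\delta^2)\succeq0$. Letting $\delta\to0$ proves \eqref{eq:crit} for interior $x$. Continuity gives the rest. \qed

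\section{Proof of Theorem~\ref{thm:risk}}

Suppose first that the risks are ordered. The losses $(u^TX_m-\hat a)^2$, with $\hat a$ in a bounded interval, give $\MMSE(\cO_\alpha)\preceq\MMSE(\cO'_0)+o(1)$. Average \eqref{eq:expand} over $x\sim\nu_\delta$ and argue as above to get
\[
\iint\Sigma(x_1)\,(\Phi-\Phi')(x_2x_2^T)\,\Sigma(x_1)\,\nu_\delta(\dd x_1)\nu_\delta(\dd x_2)\succeq0 .
\]
The left side is $\delta(\Phi-\Phi')(yy^T)+O(\delta^2)$, which proves \eqref{eq:pos}.

For the other direction, we show that each collection acts on a single node as a Gaussian channel with a deterministic signal-to-noise matrix. Theorem~\ref{thm:equiv} will then order the two matrices.

\begin{lemma}[Overlap Concentration]\label{lem:conc}
Consider a covariate model with $m/n\to\epsilon>0$, and fix $0\le\beta_1<\beta_2<1$. Write $\cH_h=\sigma(\uG,\bY,X_1,\dots,X_h)$. There are deterministic integers $h\in[\beta_1m,\beta_2m]$ such that, with $x_j=\E[X_j\mid\cH_h]$ and $\hat Q=\frac1n\sum_jx_jx_j^T$,
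\[
\frac1{n^2}\sum_{i,j}\E\|\cov(X_i,X_j\mid\cH_h)\|\to0,\qquad\E\|\hat Q-\E\hat Q\|\to0 .
\]
\end{lemma}

\begin{proof}
Let $T=\lceil n^{3/4}\rceil$. The function $g(h)=\E\|\E[X_m\mid\cH_h]\|^2$ is nondecreasing and bounded. So we can choose $h$ with $\beta_1m\le h\le\beta_2m-T$ and $g(h+T)-g(h)=O(T/n)$. Let $j>h$, and let $A\subset\{h+1,\dots,m\}\setminus\{j\}$ have at most $T$ elements. By exchangeability,
\begin{align}\label{eq:frozen}
\E\|\E[X_j\mid\cH_h,X_A]-x_j\|^2=g(h+|A|)-g(h)=O(T/n).
\end{align}
The case $A=\{i\}$ gives the first assertion.

For the second, fix a unit vector $u$ and $\gamma>0$ with $\gamma\max_a\|\mu_a\|\le1/2$. Given $\bX$, draw independent signs $V=(V_{h+1},\dots,V_{h+T})$ with means $\gamma u^TX_i$. Consider
\[
\Xi=\log\big(2^T\,\PP(V\mid\cH_h)\big)=\sum_{i=h+1}^{h+T}\log(1+V_iw_i),\qquad w_i=\gamma u^T\E[X_i\mid\cH_h,V_{h+1},\dots,V_{i-1}].
\]
The $i$-th term is bounded, and its conditional mean given the past is $\varphi(w_i)$. By \eqref{eq:frozen} and Jensen's inequality, $\E(w_i-\gamma u^Tx_i)^2=O(T/n)$. Therefore
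\begin{align}\label{eq:xi}
\frac1T\,\E\Big|\Xi-\sum_{i=h+1}^{h+T}\varphi(\gamma u^Tx_i)\Big|\to0 .
\end{align}

We next show that $\var\Xi=O(n)$. Let $\PP_0$ be the law under which the entries are independent $\Ber(q_\ell)$ variables. For side information $W=(W_i)$ such that the pairs $(X_i,W_i)$ are independent, put $\cL(W)=\log(\PP(\uG\mid W)/\PP_0(\uG))$. With $W=(\bY,X_1,\dots,X_h)$, Bayes' rule gives
\[
\Xi=\log\big(2^T\PP(V\mid W)\big)+\cL(W,V)-\cL(W).
\]
The first term is a sum of $T$ independent bounded variables. For either of the other two terms, generate the entries from independent uniform variables. Form one block for each node $i$, containing its label, its side information, and the uniform variables of the entries $(\ell,i,j)$ with $j>i$. These blocks are independent. Let $\cL_i$ be the same log-likelihood ratio with node $i$ deleted, which does not depend on block $i$.

We have $\cL-\cL_i=\log\varrho_i$, where $\varrho_i$ is the conditional likelihood ratio of the entries at node $i$. It is a mixture of products of $O(n)$ factors $1+s\bar G_e/\sqrt n$. Hence $\E\varrho_i^{-1}=1$ and, by Jensen's inequality, $\E\varrho_i\le(1+C/n)^{Ln}\le C$. Since $(\log\varrho)^2\le\varrho+\varrho^{-1}$, the Efron--Stein inequality gives $\var\cL\le\sum_i\E(\cL-\cL_i)^2\le Cn$.

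As $n=o(T^2)$, it follows from \eqref{eq:xi} that the average of $\varphi(\gamma u^Tx_i)$ over $h<i\le h+T$ is within $o(1)$ of its mean in $L^1$. By exchangeability, the same bound holds for every set of $T$ unrevealed nodes. Averaging over these sets gives it for the average over all $i>h$. Expanding $\varphi$ and letting $\gamma\to0$ after $n\to\infty$ shows that $\frac1n\sum_{i>h}(u^Tx_i)^2$ concentrates. The terms with $i\le h$ are i.i.d.\ and bounded. So $u^T\hat Qu$ concentrates for each $u$, which proves the lemma.
\end{proof}

Assume \eqref{eq:pos}. Apply Lemma~\ref{lem:conc} to the networks on the first $m-1$ nodes. Use the interval $[\alpha/2,\alpha]$ for $\uG$ and $[0,\alpha/4]$ for $\uG'$, obtaining $h,\hat Q$ and $h',\hat Q'$. It suffices to work along a subsequence on which $\E\hat Q\to Q$ and $\E\hat Q'\to Q'$.

The matrix $\E\hat Q$ is nondecreasing in the number of revealed labels. When that number is $\lfloor\beta(m-1)\rfloor$, it equals $\epsilon\,(I-(1-\beta)\MMSE(\cO_\beta))+o(1)$, where the MMSE matrix refers to the first $m-1$ nodes. Theorem~\ref{thm:equiv}(c), with revealed fractions $\alpha/4<\alpha/2$, therefore gives $Q\succeq Q'$. Consequently
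\begin{align}\label{eq:snr}
\Phi(Q)\succeq\Phi(Q')\succeq\Phi'(Q').
\end{align}

Now add node $m$. For $w=(w_j)_{j<m}\in\cC^{m-1}$ define
\[
\Lambda_a(w)=\prod_{\ell}\prod_{j<m}\Big(1+\frac{\mu_a^TR_\ell w_j}{\sqrt n}\,\bar G^\ell_{jm}\Big).
\]
Let $\langle\cdot\rangle$ denote averaging over $X=(X_j)_{j<m}$ given $\cH_h$. Under $\E_0$, let the entries at node $m$ be independent $\Ber(q_\ell)$ variables, independent of everything else. The Bayes risk given $(\uG,\bY,X_1,\dots,X_h)$ is
\begin{align}\label{eq:bayes}
\E_0\Big[\inf_{\hat a}\sum_a\PP(X_m=\mu_a\mid Y_m)\,\lambda(\mu_a,\hat a)\,\langle\Lambda_a(X)\rangle\Big].
\end{align}
The integrand is Lipschitz in the vector $(\langle\Lambda_a(X)\rangle)_a$. For fixed $w,\tilde w$,
\begin{align}\label{eq:second}
\E_0[\Lambda_a(w)\Lambda_a(\tilde w)]=\exp\Big(\mu_a^T\,\Phi\Big(\frac1n\sum_jw_j\tilde w_j^T\Big)\mu_a\Big)+O(1/n).
\end{align}
Let $X,\tilde X$ be independent samples from $\langle\cdot\rangle$. Both $\frac1n\sum_jX_j\tilde X_j^T$ and $\frac1n\sum_jX_jx_j^T$ have conditional mean $\hat Q$. The conditional variances of their entries are at most $Cn^{-2}\sum_{i,j}\|\cov(X_i,X_j\mid\cH_h)\|$. Expanding the square and using \eqref{eq:second} and Lemma~\ref{lem:conc}, we get
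\[
\E_0\big(\langle\Lambda_a(X)\rangle-\Lambda_a(x)\big)^2\to0,\qquad x=(x_j)_{j<m}.
\]

Given $\cH_h$, the vector $\xi=n^{-1/2}\sum_{\ell,j}\bar G^\ell_{jm}R_\ell x_j$ is a sum of independent centered terms, with covariance $\Phi(\hat Q)$. Because the degrees diverge, \eqref{eq:bounded} shows that these terms are uniformly $o(1)$. Thus $\xi$ converges in law to $\mathcal N(0,\Phi(Q))$, and the sum of the outer products of the terms converges in probability to $\Phi(Q)$. Expanding the logarithm,
\[
\log\Lambda_a(x)=\mu_a^T\xi-\tfrac12\mu_a^T\Phi(Q)\mu_a+o_P(1).
\]
In the limit, these are the log-likelihood ratios of the channel $X_m\mapsto\Phi(Q)^{1/2}X_m+\mathcal N(0,I)$ with respect to pure noise. By \eqref{eq:second}, the $\Lambda_a(x)$ are bounded in $L^2$. So \eqref{eq:bayes} converges to the Bayes risk given $Y_m$ and the output of this channel. Call that risk $\mathsf r(\Phi(Q))$. The same argument applies to $\uG'$.

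The function $\mathsf r$ is nonincreasing in the Loewner order. Indeed, a Gaussian observation with matrix $S\succeq S'$ is equivalent to two independent observations with matrices $S'$ and $S-S'$. Since $h\le\alpha m$ and $h'\ge0$, inequality \eqref{eq:snr} gives
\[
\limsup\Risk_\lambda(\cO_\alpha)\le\mathsf r(\Phi(Q))\le\mathsf r(\Phi'(Q'))\le\liminf\Risk_\lambda(\cO'_0)
\]
along the subsequence. \qed

\section{Proof of Theorem~\ref{thm:structure}}

By Theorem~\ref{thm:equiv}, domination is equivalent to
\begin{align}\label{eq:biq}
\sum_\ell(u^TR_\ell y)^2\ge\sum_\ell(u^TR'_\ell y)^2\qquad\text{for all }u,y\in\mathbb R^{k-1}.
\end{align}
This is the inequality $\kappa(B)\ge\kappa'(B)$ restricted to matrices $B=\frac12(uy^T+yu^T)$.

(i) For $k=2$, every $B$ has this form. For $L=1$, \eqref{eq:biq} forces $R'_\ell y$ to be a multiple of $R_1y$ for every $y$. So $R'_\ell$ is diagonal in an eigenbasis of $R_1$. Taking $y$ to be the sum of the basis vectors gives $R'_\ell=c_\ell R_1$. If $R_1\ne0$, both \eqref{eq:biq} and \eqref{eq:gram} then reduce to $\sum_\ell c_\ell^2\le1$. The case $R_1=0$ is immediate.

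(ii) A symmetric $2\times2$ matrix has the form $\frac12(uy^T+yu^T)$ exactly when its determinant is nonpositive. The S-lemma \cite{slemma} concerns real quadratic forms $f,g$, with $g$ positive somewhere. It states that $f\ge0$ on $\{g\ge0\}$ if and only if $f-\gamma g\ge0$ everywhere for some $\gamma\ge0$. Apply it with $f=\kappa-\kappa'$ and $g=-\det$.

(iii) We adapt the usual reduction from the clique problem to biquadratic optimization \cite{nesterov,lnqy}. Take a graph on $k-1$ vertices with edge set $\mathsf E$ and clique number $\omega$. The Motzkin--Straus theorem \cite{ms} states that the maximum of $\sum_{ab\in\mathsf E}z_az_b$ over probability vectors $z$ is $\frac12(1-1/\omega)$. Let $E_{ab}=e_ae_b^T+e_be_a^T$. Maximizing over unit vectors, and using the symmetry of these matrices,
\[
\max_{u,y}\sum_{ab\in\mathsf E}(u^TE_{ab}y)^2=\max_w\Big\|\sum_{ab\in\mathsf E}w_{ab}E_{ab}\Big\|_{\rm op}^2=\max_u\sum_{ab\in\mathsf E}(u^TE_{ab}u)^2=2(1-1/\omega).
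\]
Also, $\|u\|^2\|y\|^2+(u^Ty)^2=\sum_{a<b}(u^TE_{ab}y)^2+2\sum_a(u_ay_a)^2$. Hence, for an integer $2\le t\le k$, we have $\omega\le t$ if and only if
\[
2(t-1)\Big[\sum_{a<b}(u^TE_{ab}y)^2+2\sum_a(u^Te_ae_a^Ty)^2\Big]\ge2(t-1)(u^Ty)^2+t\sum_{ab\in\mathsf E}(u^TE_{ab}y)^2
\]
for all $u,y$. Repeating each matrix according to its coefficient gives an instance of \eqref{eq:biq} of polynomial size. All its matrices have operator norm one. Replace each original matrix $R$ by the two matrices $2I\pm R$, and add two copies of $2I$ to the opposite collection. This doubles the difference between the two sides and makes every matrix positive definite. \qed

\section{Proof of Theorem~\ref{thm:nosim}}

Write $\kappa=\kappa(B)$ and $\kappa'=\kappa'(B)$. For independent labels with law $p$, we have $\E[(X_1^TRX_2)(X_1^TBX_2)]=\gtr(RB)$ for every symmetric $R$.

(i) Take $m=2$, and let $U$ be a sign with $\E[U\mid\bX]=\gamma X_1^TBX_2$. Then $U$ is uniform and $\E[X_1^TR_\ell X_2\mid U]=\gamma U\gtr(R_\ell B)$. Apply the chain rule over the $L$ entries and use \eqref{eq:entryinfo}. By \eqref{eq:inc}, conditioning on earlier entries changes the conditional means by $O(n^{-1/2})$ in $L^1$. So
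\[
nI(U;\uG)\to\sum_\ell\E\psi_\ell\big(\gamma U\gtr(R_\ell B)\big)=\tfrac12\gamma^2\kappa+O(\gamma^3).
\]
The same holds for $\uG'$ with $\kappa'$. Thus $I(U;\uG)<I(U;\uG')$ for small $\gamma$ and large $n$.

(ii) Let $N=\binom m2$, and let $f(\bX)=(X_i^TBX_j)_{i<j}\in\mathbb R^N$. We construct a statistic of $\uG'$ that is better correlated with $f(\bX)$ than any statistic of $\uG$ can be.

\paragraph{A statistic of $\uG'$.} Define $M\in\mathbb R^N$ by
\[
M_{ij}=\sum_\ell w_\ell\,\bar G'^{\,\ell}_{ij},\qquad w_\ell=\gtr(R'_\ell B)/\sqrt{\kappa'}.
\]
Given $\bX$, its coordinates are independent and bounded by $C\sqrt n$. Their moments are
\[
\E[M_{ij}\mid\bX]=\frac1{\sqrt n}\sum_\ell w_\ell X_i^TR'_\ell X_j,\qquad
\E[M_{ij}^2\mid\bX]=1+\sum_\ell w_\ell^2\theta'_{\ell,n}X_i^TR'_\ell X_j+O(1/n).
\]
The conditional variances of $\langle M,f(\bX)\rangle$ and $\|M\|^2$ are $O(n^2)$ and $O(n^3)$, respectively. By Chebyshev's inequality and the law of large numbers for $U$-statistics,
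\begin{align}\label{eq:lln}
\frac{\sqrt n}{N}\langle M,f(\bX)\rangle\to\sqrt{\kappa'},\qquad\frac{\|M\|^2}{N}\to1
\end{align}
in probability.

For any fixed labeling $\bm x$, the conditional mean of $\langle M,f(\bm x)\rangle$ is $O(n^{3/2})$. By Bernstein's inequality, a deviation of $tn^{3/2}$ from it has probability at most $2e^{-tn/C}$ for $t\ge1$. A union bound over the $k^m$ labelings gives a constant $C_1$ such that, with probability tending to one,
\begin{align}\label{eq:good}
\max_{\bm x}|\langle M,f(\bm x)\rangle|\le C_1n^{3/2}\qquad\text{and}\qquad\|M\|\le(1+\epsilon)\sqrt N .
\end{align}
These conditions depend only on the networks. Let $\tilde M(\uG')$ equal $M$ when they hold, and zero otherwise. The function
\[
\Psi(\bX,\uG')=\frac{\sqrt n}{N}\langle\tilde M(\uG'),f(\bX)\rangle
\]
is bounded, for all values of its arguments, by a constant $C_\epsilon$. By \eqref{eq:lln}, $\E\Psi(\bX,\uG')\to\sqrt{\kappa'}$.

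\paragraph{A bound for every simulator.} Since $\hat{\uG}$ is independent of $\bX$ given $\uG$, Cauchy--Schwarz and \eqref{eq:good} give
\begin{align}\label{eq:cs}
\E\Psi(\bX,\hat{\uG})\le(1+\epsilon)\sqrt{n/N}\;\E\big\|\E[f(\bX)\mid\uG]\big\| .
\end{align}
Change measure to the law $\PP_0$ of independent $\Ber(q_\ell)$ entries. The last expectation becomes $\E_0\|\E_{\bX}[f(\bX)\prod_e(1+s_e\bar G_e/\sqrt n)]\|$. Let $\tilde{\bX}$ be an independent copy of $\bX$, with corresponding values $\tilde s_e$. Cauchy--Schwarz gives
\begin{align}\label{eq:replica}
\frac1m\Big(\E\big\|\E[f(\bX)\mid\uG]\big\|\Big)^2\le\E\Big[\frac{\langle f(\bX),f(\tilde{\bX})\rangle}{m}\prod_e\Big(1+\frac{s_e\tilde s_e}{n}\Big)\Big].
\end{align}

The matrix $\Gamma_m=m^{-1/2}\sum_iX_i\tilde X_i^T$ converges in law to a matrix $\Gamma$ with independent standard Gaussian entries. For each symmetric $R$,
\[
\frac1m\sum_{i<j}(X_i^TRX_j)(\tilde X_i^TR\tilde X_j)=\frac12\gtr(R\Gamma_mR\Gamma_m^T)-\frac1{2m}\sum_i(X_i^TRX_i)(\tilde X_i^TR\tilde X_i).
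\]
Jointly for $R\in\{B,R_1,\dots,R_L\}$, this converges in law to
\[
\zeta_R=\tfrac12\big[\gtr(R\Gamma R\Gamma^T)-(\gtr R)^2\big].
\]
These Gaussian quadratic forms satisfy $\E\zeta_R=0$ and $\E[\zeta_B\zeta_R]=\frac12(\gtr(RB))^2$.

The product in \eqref{eq:replica} is positive and at most $\exp(C\epsilon(1+\|\Gamma_m\|^2))$. By Hoeffding's inequality, the entries of $\Gamma_m$ are sub-Gaussian uniformly in $m$. So for small $\epsilon$, the integrand in \eqref{eq:replica} is uniformly integrable. Expanding the logarithm of the product, we find that the right side of \eqref{eq:replica} converges to
\[
\E\Big[\zeta_B\exp\Big(\epsilon\sum_\ell\zeta_{R_\ell}-\frac{\epsilon^2}{4}\sum_\ell\big(\gtr(R_\ell^2)\big)^2\Big)\Big]=\frac{\epsilon\kappa}{2}+O(\epsilon^2).
\]
Since $nm/N\to2/\epsilon$, inequality \eqref{eq:cs} now gives, uniformly over simulators,
\[
\limsup_{n\to\infty}\E\Psi(\bX,\hat{\uG})\le(1+\epsilon)\sqrt{\kappa+O(\epsilon)} .
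\]
For small $\epsilon$ this is strictly less than $\sqrt{\kappa'}$. Because $|\Psi|\le C_\epsilon$, the total variation distance is bounded away from zero. \qed

\end{document}
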